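\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{observation}[thm]{Observation}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\vF}{\mathbf{F}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Vpred}{V_{\mathrm{PRED}}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Minimax Tradeoff\\ Between Abstaining and Erring}
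\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A classifier built from an ensemble can lower its worst-case error on unlabeled data by abstaining on some of the examples. Balsubramani (2016) characterized the optimal tradeoff and the classifiers that achieve it. We prove this characterization in about a page, using one linear program in which an adversary adds noise to the labels. Its solution bounds the loss of every classifier from below, and its multipliers are the weights of a majority vote that meets the bound. The same lemma covers a fixed cost of abstaining and a constrained abstain rate. It also supplies corrections to the original statement for a constrained rate, which we show by examples to be necessary.
\end{abstract}

\section{Introduction}

Picture a machine that reads handwritten postcodes. A misread letter goes to the wrong town, so the machine may pass doubtful letters to a clerk. The clerk can handle only a fraction of the mail, and the machine's designer would like to know how few mistakes can be guaranteed for each value of that fraction.

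The answer is a curve, the \emph{Pareto frontier} between abstain rate and error rate. Chow determined it when the label probabilities are known (\cite{C57, C70}). Balsubramani (\cite{B16}) studied it in the semi-supervised game of \cite{BF15a}, where the labels are known only to correlate with the predictions of an ensemble. The main result of \cite{B16} has three parts: the solution of the game with a fixed cost of abstaining, its solution with a constrained abstain rate, and the resulting description of the frontier (Theorems 4, 5 and 8 there).

The original proof starts from the predictor's problem and eliminates variables one at a time. It dualizes the adversary's reply, optimizes the predictions, and then optimizes the abstain probabilities. A constrained rate requires a further multiplier and a second use of the minimax theorem. The shape of the frontier is then found by differentiating that multiplier.

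We replace these steps by a single comparison. Noise in the labels forces every classifier to suffer loss, so we let the adversary maximize the noise by a linear program. Evaluating the Lagrangian of this program at one explicit point shows that a weighted majority vote suffers no more than the forced loss. The only outside result needed is linear programming duality, used once.

Section \ref{sec:setup} describes the game. Section \ref{sec:cost} treats a fixed cost and introduces the linear program. Section \ref{sec:rate} treats a constrained rate and the frontier, and explains where the original statement must be corrected. Earlier work is discussed in Section \ref{sec:disc}. The proofs are in Appendix \ref{sec:proofs}.

\section{The Semi-Supervised Setting}
\label{sec:setup}

An ensemble of $k$ predictors is evaluated on $n$ unlabeled examples. The predictions form a matrix $\vF \in \RR^{k \times n}$ with columns $\vx_1, \dots, \vx_n$. The label of example $j$ is a random sign with mean $z_j \in [-1,1]$. A known vector $\vb \in \RR^k$ bounds the ensemble's correlations with the labels, so that $\vz$ belongs to
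\[
Z := \left\{ \vz \in [-1,1]^n : \tfrac{1}{n} \vF \vz \geq \vb \right\}.
\]
Our only assumption is that $Z$ is nonempty, which holds in \cite{B16} because $Z$ contains the true labeling. We write $\avg{u_j} := \frac{1}{n} \sum_{j=1}^n u_j$ and $[t]_+ := \max(t,0)$, and set $\sgn(0) := 0$.

A \emph{classifier} is a pair $s = (\vp, \vg) \in [0,1]^n \times [-1,1]^n$. With probability $p_j$ it labels example $j$ by a random sign of mean $g_j$, and otherwise it abstains. Its abstain rate and worst-case error are
\[
a(s) := \avg{1 - p_j}, \qquad
e(s) := \max_{\vz \in Z} \; \tfrac{1}{2} \avg{p_j (1 - z_j g_j)} .
\]
The games with cost $c$ and with allowed abstain rate $\alpha$ have the values
\[
V_c := \min_{s} \; \left[ e(s) + c \, a(s) \right], \qquad
V(\alpha) := \min_{s :\, a(s) \leq \alpha} e(s) .
\]
The value of the game without abstentions, in which $\vp = \vone$, is denoted by $\Vpred$.

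\section{Abstaining at a Fixed Cost}
\label{sec:cost}

The solution is expressed through the following objects from \cite{B16}.

\begin{defn}
The \textbf{abstaining potential} is $\Psi(m,c) := \abs{m} + 2c \, [1 - \abs{m}]_+$. For weights $\sigma \geq \vzero$ in $\RR^k$, with scores $m_j := \vx_j^\top \sigma$, the \textbf{slack function} is $\gamma(\sigma, c) := - \vb^\top \sigma + \avg{\Psi(m_j, c)}$. The \textbf{vote} $s_\sigma$ is the classifier
\[
p_j = \min(1, \abs{m_j}), \qquad g_j = \sgn(m_j) .
\]
\end{defn}

\begin{thm}[\cite{B16}, Theorem 4]
\label{thm:cost}
For $0 \leq c \leq \frac{1}{2}$, we have $V_c = \frac{1}{2} \min_{\sigma \geq \vzero} \gamma(\sigma, c)$. The minimum is attained, and the vote of every minimizer is minimax optimal.
\end{thm}

This theorem and those of the next section follow from two facts. To state them, split the slack function as
\[
\gamma(\sigma, \tfrac{\lambda}{2}) = D(\sigma) + \lambda A(\sigma),
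\qquad
D(\sigma) := \avg{\abs{m_j}} - \vb^\top \sigma,
\qquad
A(\sigma) := \avg{[1 - \abs{m_j}]_+} .
\]
The first fact is that the two terms account for the errors and the abstentions of the vote.

\begin{observation}
\label{obs:vote}
For every $\sigma \geq \vzero$, we have $a(s_\sigma) = A(\sigma)$ and $2 e(s_\sigma) \leq D(\sigma)$.
\end{observation}

For the second, let the adversary replace label $j$ by a fair coin with probability $r_j$, subject to a common ceiling $\lambda$ chosen from a nonempty closed interval $I \subseteq [0,1]$. Its choices form the polytope
\[
P_I := \left\{ (\vz, \vr, \lambda) : \; \lambda \in I, \;\; 0 \leq r_j \leq \lambda \text{ and } \abs{z_j} \leq 1 - r_j \text{ for all } j \right\} .
\]
It earns the average noise, pays a price $\alpha$ per unit of ceiling, and must respect the ensemble constraints:
\begin{equation}
\label{eq:lp}
U(\alpha, I) := \max \left\{ \avg{r_j} - \lambda \alpha : \; (\vz, \vr, \lambda) \in P_I, \;\; \tfrac{1}{n} \vF \vz \geq \vb \right\} .
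\end{equation}

\begin{lem}
\label{lem:main}
For every such $I$ and every $\alpha \geq 0$, there are $\bar\sigma \geq \vzero$ and $\bar\lambda \in I$ such that all classifiers $s$ satisfy
\begin{equation}
\label{eq:main}
\max_{\lambda \in I} \left[ \gamma(\bar\sigma, \tfrac{\lambda}{2}) - \lambda \alpha \right]
\;\leq\; U(\alpha, I)
\;\leq\; 2 e(s) + \bar\lambda \, (a(s) - \alpha) .
\end{equation}
\end{lem}

A fixed cost corresponds to $I = \{2c\}$, and a constrained rate to $I = [0,1]$.

\section{Predicting with a Limited Abstain Rate}
\label{sec:rate}

\subsection{Solving the Game}

For $I = [0,1]$, the function on the left of \eqref{eq:main} is
\[
\Gamma_\alpha(\sigma) := \max_{0 \leq \lambda \leq 1} \left[ \gamma(\sigma, \tfrac{\lambda}{2}) - \lambda \alpha \right] = D(\sigma) + [A(\sigma) - \alpha]_+ .
\]
Its last term pays for turning any excess abstentions into random guesses. Accordingly, define the \emph{trimmed vote} $s_{\sigma, \alpha}$ to be the vote $s_\sigma = (\vp, \vg)$ if $A(\sigma) \leq \alpha$. Otherwise, replace each abstention by a fair coin with probability $\theta = 1 - \alpha / A(\sigma)$, which gives the classifier
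\[
p_j' = p_j + \theta (1 - p_j), \qquad g_j' = p_j g_j / p_j' .
\]
Finally, put $w(\lambda) := \inf_{\sigma \geq \vzero} \gamma(\sigma, \frac{\lambda}{2})$. For $\lambda \in [0,1]$ this equals $2 V_{\lambda/2}$ and is attained, by Theorem \ref{thm:cost}.

\begin{thm}[\cite{B16}, Theorem 5, corrected]
\label{thm:rate}
For every $\alpha \geq 0$,
\begin{equation}
\label{eq:value}
2 V(\alpha)
= \max_{0 \leq \lambda \leq 1} \left[ w(\lambda) - \lambda \alpha \right]
= \min_{\sigma \geq \vzero} \Gamma_\alpha(\sigma)
= U(\alpha, [0,1]) .
\end{equation}
Let $\lambda^*$ be any maximizer and $\sigma^*$ any minimizer here. Then $\sigma^*$ minimizes $\gamma(\cdot, \frac{\lambda^*}{2})$, and $s_{\sigma^*, \alpha}$ is minimax optimal. If $\lambda^* > 0$, its abstain rate is exactly $\alpha$. If $\lambda^* < 1$, no trimming occurs, so this optimal classifier is
\[
p_j^* = \min \left( 1, \abs{\vx_j^\top \sigma^*} \right), \qquad g_j^* = \sgn \left( \vx_j^\top \sigma^* \right) .
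\]
\end{thm}

The statement in \cite{B16} differs from this one in two ways. First, it maximizes over all $\lambda \geq 0$ and never trims. Theorem \ref{thm:rate} gives exactly that form whenever $A(\sigma^*) \leq \alpha$, in particular whenever $\lambda^* < 1$, because then
\[
w(\lambda) - \lambda \alpha \leq D(\sigma^*) = 2V(\alpha) \quad \text{for all } \lambda \geq 0 .
\]
In general, that form is false. The maximum over $\lambda \geq 0$ can be infinite (Example \ref{ex:small}), and it can happen that no untrimmed vote is optimal, even for a $\pm 1$-valued ensemble (Example \ref{ex:binary}).\footnote{The original proof takes its objective to be increasing in $p_j$ for $p_j > \abs{m_j}$. The slope there is $1 - \lambda$, so this needs $\lambda \leq 1$. If $\gamma(\sigma, c)$ is redefined as $\gamma(\sigma, \frac12)$ for $c > \frac12$, in line with the remark on large costs in \cite{B16}, then the original value formula is equivalent to the first equality of \eqref{eq:value}.}

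Second, it refers to \emph{the} minimizer of $\gamma(\cdot, \frac{\lambda^*}{2})$. If that minimizer is unique, it is our $\sigma^*$. If not, the choice matters (Example \ref{ex:small}), and minimizing $\Gamma_\alpha$ makes a correct one.

\subsection{The Pareto Frontier}

By \eqref{eq:value}, the frontier is the upper envelope of the lines $\alpha \mapsto V_c - c \alpha$ for $0 \leq c \leq \frac12$. This determines its shape. Let $\lambda^*(\alpha)$ be the smallest maximizer in \eqref{eq:value}.

\begin{thm}[\cite{B16}, Theorem 8, with corners allowed for]
\label{thm:frontier}
On $\alpha \geq 0$, the function
\[
V(\alpha) = \tfrac{1}{2} \left( w(\lambda^*(\alpha)) - \alpha \lambda^*(\alpha) \right)
\]
is convex, nonincreasing, nonnegative and piecewise linear, with $V(0) = \Vpred$ and $V(1) = 0$. Its right derivative is $-\frac{1}{2} \lambda^*(\alpha)$ at every $\alpha$. In particular, $V'(\alpha) = -\frac{1}{2} \lambda^*(\alpha)$ except at finitely many corners.
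\end{thm}

The derivative formula is stated in \cite{B16} without exceptions, but corners do occur (Example \ref{ex:small}).

\section{Related Work and Discussion}
\label{sec:disc}

\subsection{Related Work}

The theorems above are due to \cite{B16}, apart from the corrections and the additions noted below. That paper builds on the non-abstaining game of \cite{BF15a}, to which our proof also owes two ideas. Observation \ref{obs:vote} is an abstaining version of the weak duality bound there. The point at which we evaluate the Lagrangian has, for $\lambda = 1$, the form of the optimal adversary found there. That an abstention of cost $\frac12$ is interchangeable with a random guess is noted in \cite{B16}.

The right inequality of \eqref{eq:main} is the pointwise comparison behind Chow's rule (\cite{C57, C70}); see \cite{SGJ19} for a bounded abstain rate under an arbitrary known distribution. Solving a robust decision problem through its least favorable distribution is the generalized maximum entropy principle of \cite{GD04}, developed for classification in \cite{FT16, MSP20}. The adversary's side of the fixed-cost game was used in \cite{BF15b} to bound its value under a single correlation constraint.

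The closest later derivation we know is in \cite{FAL18}, which treats a fixed cost of abstaining in a supervised multiclass game with moment constraints. It exchanges minimum and maximum twice and then solves a game for each example by enumerating extreme points. A linear program for abstention also appears in \cite{ZC14}, on the predictor's side, with one constraint for each candidate labeling. We know of no earlier proof of Theorems \ref{thm:rate} and \ref{thm:frontier} besides the argument in \cite{B16}.

\subsection{Novelty and Extensions}

Our contribution is the program \eqref{eq:lp} and its use in Lemma \ref{lem:main}. The main point is that $\lambda$ is a variable of the program. One multiplier vector $\bar\sigma$ is therefore valid for all $\lambda \in I$ at once, which removes the second minimax exchange. The inner minimizations over $g_j$ and $p_j$ disappear too, since the Lagrangian only has to be evaluated at a point. The remaining appeal to duality is of the same kind as the first step of the original proof (Lemma 10 of \cite{B16}).

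Beyond the original statement, the proof gives piecewise linearity and the last two expressions in \eqref{eq:value}. The function $\Gamma_\alpha = \max \left( \gamma(\cdot, 0), \gamma(\cdot, \frac12) - \alpha \right)$ is convex, so a prescribed abstain rate can be met optimally by one convex minimization, with no search over costs. At $\alpha = 0$ the trimmed vote predicts the score clipped to $[-1,1]$, which recovers the predictor of \cite{BF15a}.

Since $\vF$ and $\vb$ are arbitrary, the reweighted matrices used in \cite{B16} for specialists are covered. So are two-sided constraints $\lVert \frac1n \vF \vz - \vb \rVert_\infty \leq \epsilon$. For these, stack $\vF$ on $-\vF$ and $\vb - \epsilon \vone$ on $-\vb - \epsilon \vone$. The slack at weights $(\sigma_+, \sigma_-)$ is then $\gamma(\sigma_+ - \sigma_-, c) + \epsilon \vone^\top (\sigma_+ + \sigma_-)$. Its least value for a given difference $\sigma \in \RR^k$ is $\gamma(\sigma, c) + \epsilon \lVert \sigma \rVert_1$, which gives Theorem 9 of \cite{B16}. We do not treat the extension to other losses in the appendix of that paper.

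\appendix

\section{Proofs and Ancillary Results}

\subsection{Proofs of the Main Results}
\label{sec:proofs}

\begin{proof}[Proof of Observation \ref{obs:vote}]
The vote has $1 - p_j = [1 - \abs{m_j}]_+$ and $p_j \leq \abs{m_j}$. Hence $a(s_\sigma) = A(\sigma)$, and for $\vz \in Z$,
\[
\avg{p_j (1 - z_j g_j)} \leq \avg{\abs{m_j} (1 - z_j g_j)} = \avg{\abs{m_j}} - \tfrac{1}{n} \sigma^\top \vF \vz \leq D(\sigma) . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
The program \eqref{eq:lp} is feasible: take $\vz \in Z$, $\vr = \vzero$ and any $\lambda \in I$. Let $(\bar\vz, \bar\vr, \bar\lambda)$ attain its value $U$. Then $\bar\vz \in Z$, and for any classifier $s$, both $1 - \bar z_j g_j$ and $\bar\lambda$ are at least $\bar r_j$. This gives the right inequality:
\[
2 e(s) + \bar\lambda \, a(s) \geq \avg{p_j (1 - \bar z_j g_j) + (1 - p_j) \bar\lambda} \geq \avg{\bar r_j} = U + \bar\lambda \alpha .
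\]
By linear programming duality (Fact \ref{fact:lp}), there is $\bar\sigma \geq \vzero$ whose scores $m_j = \vx_j^\top \bar\sigma$ satisfy
\[
\avg{r_j + z_j m_j} - \vb^\top \bar\sigma - \lambda \alpha \leq U \qquad \text{for all } (\vz, \vr, \lambda) \in P_I .
\]
Given $\lambda \in I$, take $r_j = \lambda$ if $\abs{m_j} < 1$ and $r_j = 0$ otherwise, and take $z_j = (1 - r_j) \sgn(m_j)$. This point is in $P_I$, and $r_j + z_j m_j = \abs{m_j} + r_j (1 - \abs{m_j}) = \Psi(m_j, \frac{\lambda}{2})$. This gives the left inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
Lemma \ref{lem:main} with $I = \{2c\}$ and $\alpha = 0$, followed by Observation \ref{obs:vote}, gives
\[
\gamma(\bar\sigma, c) \leq 2 V_c \leq 2 e(s_\sigma) + 2c \, a(s_\sigma) \leq \gamma(\sigma, c) \qquad \text{for all } \sigma \geq \vzero .
\]
So $\bar\sigma$ is a minimizer, and equality holds throughout for every minimizer $\sigma$.
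\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Trimming preserves each product $p_j g_j$ and raises $\avg{p_j}$ by $[A(\sigma) - \alpha]_+$. By Observation \ref{obs:vote}, therefore, $a(s_{\sigma,\alpha}) = \min(A(\sigma), \alpha)$ and $2 e(s_{\sigma,\alpha}) \leq \Gamma_\alpha(\sigma)$.

Apply Lemma \ref{lem:main} with $I = [0,1]$, and write $U = U(\alpha, I)$. The right side of \eqref{eq:main} is at most $2e(s)$ when $a(s) \leq \alpha$, so
\[
\Gamma_\alpha(\bar\sigma) \leq U \leq 2 V(\alpha) \leq 2 e(s_{\sigma,\alpha}) \leq \Gamma_\alpha(\sigma) \qquad \text{for all } \sigma \geq \vzero .
\]
Thus $\bar\sigma$ minimizes $\Gamma_\alpha$, and equality holds throughout for every minimizer $\sigma^*$. In particular, $s_{\sigma^*, \alpha}$ is optimal.

Putting $s = s_\sigma$ in \eqref{eq:main} gives $U \leq \gamma(\sigma, \bar\lambda/2) - \bar\lambda \alpha$ for all $\sigma \geq \vzero$, so $U \leq w(\bar\lambda) - \bar\lambda \alpha$. Conversely, for all $\lambda \in [0,1]$,
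\[
w(\lambda) - \lambda \alpha \leq \gamma(\sigma^*, \tfrac{\lambda}{2}) - \lambda \alpha \leq \Gamma_\alpha(\sigma^*) = U .
\]
This proves \eqref{eq:value}, and shows that both inequalities are equalities at $\lambda = \lambda^*$. The first equality says that $\sigma^*$ minimizes $\gamma(\cdot, \frac{\lambda^*}{2})$. The second says that $\lambda^* (A(\sigma^*) - \alpha) = [A(\sigma^*) - \alpha]_+$. Hence $A(\sigma^*) \geq \alpha$ if $\lambda^* > 0$, and $A(\sigma^*) \leq \alpha$ if $\lambda^* < 1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frontier}]
Monotonicity, nonnegativity and the values at $0$ and $1$ are immediate from the definition of $V$. The feasible polytope of \eqref{eq:lp} does not depend on $\alpha$. So by \eqref{eq:value}, $V$ is the maximum of finitely many affine functions, one for each vertex, and is convex and piecewise linear.

Also by \eqref{eq:value}, for $\lambda \in [0,1]$ the line $\beta \mapsto \frac12 (w(\lambda) - \lambda \beta)$ lies below $V$, and touches it at $\alpha$ exactly when $\lambda$ is a maximizer for $\alpha$. The linear piece of $V$ just to the right of $\alpha$ lies on such a line, namely one touching at an interior point of that piece. No line below $V$ that touches at $\alpha$ can have a larger slope. So this line belongs to the smallest maximizer $\lambda^*(\alpha)$, which gives both the value and the right derivative.
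\end{proof}

\subsection{Ancillary Results}

We used the duality theorem of linear programming in the following form.

\begin{fact}[\cite{S86}, Section 7.4]
\label{fact:lp}
Let $P$ be a polytope containing a point $v$ with $Mv \geq \vb$, and let $U = \max \{ f^\top v : v \in P, \; Mv \geq \vb \}$. Then there is $\sigma \geq \vzero$ such that $f^\top v + \sigma^\top (Mv - \vb) \leq U$ for all $v \in P$.
\end{fact}

To match this with the usual statement, write $P = \{ v : Gv \leq h \}$. An optimal dual solution consists of $y, \sigma \geq \vzero$ with $G^\top y - M^\top \sigma = f$ and $h^\top y - \vb^\top \sigma = U$. Then $f^\top v + \sigma^\top (Mv - \vb) = y^\top G v - \vb^\top \sigma \leq U$ on $P$.

The two examples below play no part in the proofs. They show that the corrections in Section \ref{sec:rate} are needed.

\begin{example}
\label{ex:small}
Take one predictor that is silent on one of two examples: $\vF = (1 \;\; 0)$ and $\vb = \frac14$. Then $D(\sigma) = \frac{\sigma}{4}$ and $A(\sigma) = \frac12 + \frac12 [1 - \sigma]_+$, so
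\[
w(\lambda) = \min \left( \lambda, \; \tfrac14 + \tfrac{\lambda}{2} \right) \quad (\lambda \geq 0),
\qquad
2V(\alpha) = \max \left( \tfrac34 - \alpha, \; \tfrac{1 - \alpha}{2}, \; 0 \right) .
\]
For $\alpha < \frac12$, the function $w(\lambda) - \lambda \alpha$ is unbounded above on $\lambda \geq 0$, and every untrimmed vote abstains too often. At $\alpha = \frac12$ the frontier has a corner. At $\alpha = \frac34$ we have $\lambda^* = \frac12$, and every $\sigma \in [0,1]$ minimizes $\gamma(\cdot, \frac{\lambda^*}{2})$. The corresponding vote has abstain rate $1 - \frac{\sigma}{2}$ and worst-case error $\frac{\sigma}{8}$, so only $\sigma = \frac12$ solves the game.
\end{example}

\begin{example}
\label{ex:binary}
Let $0 < \alpha < \frac15$, $\vb = \frac15 \vone$, and
\[
\vF = \begin{pmatrix}
-1 & 1 & 1 & 1 & 1 \\
1 & -1 & 1 & 1 & 1 \\
1 & 1 & -1 & 1 & -1 \\
1 & 1 & 1 & -1 & -1
\end{pmatrix} .
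\]
The weights $\sigma = \frac12 \vone$ have scores $(1,1,1,1,0)$, so $2V(\alpha) \leq \Gamma_\alpha(\sigma) = \frac35 - \alpha$. The labelings $\vz^+ = (1,1,0,0,1)$ and $\vz^- = (0,0,1,1,-1)$ are in $Z$. Testing any classifier against their midpoint gives
\[
2 e(s) + a(s) \geq 1 - \tfrac{1}{10} \sum_{j=1}^{4} p_j g_j \geq \tfrac35 .
\]
An optimal classifier must therefore have $p_j = g_j = 1$ for $j \leq 4$ and $a(s) = \alpha$, so $p_5 = 1 - 5\alpha > 0$. Twice its error against $\vz^{\pm}$ is $\frac35 - \alpha \mp \frac15 p_5 g_5$, which forces $g_5 = 0$. An untrimmed vote has $g_j = \pm 1$ whenever $p_j > 0$, so none is optimal.
\end{example}

\end{document}
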